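# The Exact Communication Threshold for Gossiping Bandits That Recommend Arms

Claude

*Autonomous unpublished manuscript*

## Abstract

Chawla, Sankararaman, Ganesh and Shakkottai showed that $N$ bandit agents can each cut their regret by a factor of order $N$ by exchanging arm recommendations over an unknown connected gossip network. They assume that the number $B_T$ of messages per agent grows faster than $\ln T$. We prove that this assumption cannot be weakened. If $B_T=O(\ln T)$, no consistent recommendation policy gives any agent a better asymptotic regret than it could obtain alone, even on the complete graph. If $B_T/\ln T\to\infty$, every agent can attain exactly $1/N$ of the Lai–Robbins regret. For a known network and $B_T\sim b\ln T$, we determine the whole region of achievable individual regrets, which is an explicit polyhedron. Finally, we extend the lower bound to arbitrary messages that eventually stop changing. If they settle on $c$ distinct values, then the agents within $c-1$ hops of any agent must together pay the full Lai–Robbins regret. This bound is attained on the ring.

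## 1 Introduction

In a cooperative Multi Armed Bandit (MAB) problem, several agents face the same arms and try to divide the cost of exploring them. The GosInE algorithm of Chawla et al. [1] does this with very little communication. An agent occasionally asks a random neighbor which arm it has lately played most, and receives nothing else. Newton, Ganesh and Reeve [2] refined the algorithm so that, under a polynomial communication budget, the total regret matches the Lai–Robbins bound. The lower bounds in both papers ignore the communication constraints. They leave open how many recommendations are needed, and what can be achieved with fewer.

**Model Overview** – Each of $N$ agents plays the same $K$-armed bandit and may make $B_t$ information pulls in the first $t$ slots. A pull by agent $i$ returns the current message of an agent drawn from row $i$ of a gossip matrix $P$. We call a policy *sincere* if, almost surely, all messages eventually name the best arm. This is the freezing property on which the analyses in [1, 2] rest. We measure an agent's asymptotic regret by its *share* $\rho_i$, normalized so that an optimal solitary learner has share $1$. The budget enters through

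$$b=\liminf_{t\to\infty}\frac{B_t}{\ln t}\in[0,\infty].$$

The abstract of [1] writes its requirement as $\Omega(\log T)$, but the formal assumption (A.2) there requires $b=\infty$.

**Motivation** – Once the agents agree, every pull returns the same arm. An agent cannot tell whether this is independent confirmation or an echo of its own group's opinion. When each member of a group $S$ pulls once, all contacts stay inside $S$ with probability $e^{-\kappa(S)}$, where

$$\kappa(S)=\sum_{i\in S}\ln\frac1{P(i,S)},\qquad P(i,S)=\sum_{m\in S}P(i,m).$$

With $b\ln T$ pulls each, the group stays isolated until time $T$ with probability $T^{-b\kappa(S)}$. The chance of misjudging an arm after logarithmically many plays is also polynomial in $T$. The group must therefore insure itself against isolation by exploring more. We compute exactly how much more.

**Key Contributions**

**1. An All-or-Nothing Threshold** – Suppose that a sincere policy must be consistent on every connected network, as in [1]. If $b<\infty$, then $\rho_i\ge1$ for every agent, instance and network. If $b=\infty$, then $\rho_i=1/N$ is attainable for all of them at once (Corollary 5). The lower bound permits agent identities, shared randomness, adaptive pull times, and an arbitrarily long initial period in which arm-IDs are used as code words.

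**2. The Exact Trade-off at the Threshold** – If $P$ is known and $0<b<\infty$, sincere policies can guarantee shares $x_1,\dots,x_N\ge0$ if and only if

$$\sum_{i\in S}x_i+b\,\kappa(S)\ge1\quad\text{for every nonempty }S$$

(Corollary 6). The best common share is $\max\{1/N,\,1-b\ln N\}$ on the complete graph and $\max\{1/N,\,\tfrac12-b\ln2\}$ on the ring.

**3. Richer Messages** – The first lower bound extends to all policies whose messages settle, whatever those messages mean. With $c$ distinct settled messages, the $(c-1)$-hop neighborhood of each agent has total share at least $1$ (Theorem 4). On a ring whose size is a multiple of $2c-1$, the best possible speedup is exactly $2c-1$ (Corollary 8).

## 2 Problem Setup

We use the model of [1].

**Arms of the MAB** – An *instance* is a vector $\mu\in(0,1)^K$ of Bernoulli means, $K\ge2$, with a unique best arm. When an instance is fixed, we index the arms so that $\mu_1>\mu_2\ge\dots\ge\mu_K$. Put $\Delta_k=\mu_1-\mu_k$ and

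$$L(\mu)=\sum_{k\ge2}\frac{\Delta_k}{\mathrm{KL}(\mu_k,\mu_1)}.$$

The optimal regret of a single consistent learner is $(1+o(1))L(\mu)\ln T$ [3, 4].

**Network among Agents** – The gossip matrix $P$ is an irreducible stochastic matrix on $[N]$, $N\ge2$. A *hop* goes from $i$ to any $m$ with $P(i,m)>0$. We write $\mathcal N_r(i)$ for the agents reachable from $i$ in at most $r$ hops, so $\mathcal N_0(i)=\{i\}$.

**Agent Actions** – In slot $t$, agent $i$ plays an arm and sees an independent reward. It then chooses a message $M_t^{(i)}$ from a finite alphabet $\mathcal M$ and decides whether to pull. A pull returns $M_t^{(Z)}$ for an independent $Z\sim P(i,\cdot)$. No agent may pull more than $B_t$ times in the first $t$ slots, where $(B_t)$ is nondecreasing.

**Decentralized System** – An agent's decisions depend on its index, the time, its own arms, rewards and received messages, and a random seed that may be shared. As in [1], contacts are not observed. An agent learns about a sender only through the message.

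**Performance Metric** – Let $T_k^{(i)}(T)$ count the plays of arm $k$ by agent $i$ up to time $T$, and let $R_T^{(i)}=\sum_k\Delta_kT_k^{(i)}(T)$. The share of agent $i$ on $(\mu,P)$ is

$$\rho_i=\limsup_{T\to\infty}\frac{\mathbb E[R_T^{(i)}]}{L(\mu)\ln T}.$$

A policy is *consistent on $P$* if $\mathbb E[R_T^{(i)}]=o(T^a)$ for every instance, every agent and every $a>0$. For a vector $x$ we write $x(S)=\sum_{i\in S}x_i$.

**Classes of Policies** – A policy is *$c$-stable on $P$* if, on every instance, almost surely each agent's message is eventually constant and at most $c$ distinct limits occur. It is *sincere on $P$* if $\mathcal M=[K]$ and, on every instance, almost surely all messages eventually equal the best arm. Sincere policies are $1$-stable.

Sincerity is automatic when agents recommend arms that they actually use.

**Proposition 1.** *Suppose that a policy is consistent on $P$. Suppose also that there are constants $\gamma>0$ and $t_1$ such that, for $t\ge t_1$, $M_t^{(i)}$ is always an arm that agent $i$ has played at least $t^\gamma$ times. Then the policy is sincere on $P$.*

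This covers the message rule of [1], the most played arm of the last completed phase, whenever phase lengths grow polynomially or geometrically. Under that rule, our lower bounds apply to every consistent way of choosing arms.

## 3 The Shared Exploration Algorithm

The algorithm keeps the phases and the message rule of GosInE. It replaces the partition of the arms by a partition of the evidence needed to reject each arm, so it does not keep GosInE's small playing sets. We describe it for agent $i$.

**Input Parameters** – The inputs are a budget with $b>0$ and a target share $x_i\in[0,\infty)$.

**Phases** – Let $\beta(a)=\min\{a,\ \inf_{t\ge e^a}B_t/\ln t\}$. This function is nondecreasing and tends to $b$. Choose $a_0\ge1$ with $\beta(a_0)>0$, set $A_0=0$, and for $j\ge1$ define

$$\delta_j=\frac1{\beta(a_{j-1})},\qquad a_j=a_{j-1}+\delta_j,\qquad A_j=\lceil e^{a_j}\rceil .$$

Phase $j$ consists of the slots $A_{j-1}+1,\dots,A_j$.

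**Thresholds** – Let $\eta_j=1-\beta(a_{j-1})/b$ if $b<\infty$, and $\eta_j=0$ otherwise. Put

$$s_j=\lceil a_j^2\rceil,\qquad f_j^{(i)}=a_j^{3/4}+\sum_{r=1}^j(x_i+\eta_r)\delta_r .$$

**Playing within a phase** – Let $n_k$ and $\hat\mu_k$ be the agent's current count and empirical mean for arm $k$, with $\hat\mu_k=0$ if $n_k=0$. In phase $j$, arm $k$ is *tested* if $n_k\ge s_j$. Let $O_{j-1}$ be the arm received at the end of the previous phase, with $O_0$ arbitrary. Write $\mathrm{KL}^+(p,q)=\mathrm{KL}(p,q)\mathbf 1\{p<q\}$, with $0\cdot\infty=0$. In each slot the agent acts as follows.

1. If $O_{j-1}$ is untested, play it.
2. Otherwise, let $\ell$ be a tested arm of largest empirical mean. If some untested arm $k$ has $n_k\mathrm{KL}^+(\hat\mu_k,\hat\mu_\ell)<f_j^{(i)}$, play such an arm.
3. Otherwise, play $\ell$.

Step 2 is an empirical divergence test in the style of Honda and Takemura [5].

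**Pulling information at the end of a phase** – In slot $A_j$, the agent sets its message to the arm it played most in phase $j$, and pulls once to obtain $O_j$. It keeps this message until slot $A_{j+1}$. Its message before slot $A_1$ is arbitrary.

### 3.1 Regret Guarantee

For $b<\infty$, define

$$\mathcal X(P,b)=\{x\ge0:\ x(S)+b\kappa(S)\ge1\text{ for all }S\ne\emptyset\text{ with }\kappa(S)<\infty\}.$$

Let $\mathcal X(P,\infty)=\{x\ge0:\ x([N])\ge1\}$.

**Theorem 1.** *Let $0<b\le\infty$, and suppose that the target shares satisfy $x\in\mathcal X(P,b)$. The Shared Exploration algorithm respects the budget and is sincere and consistent on $P$. On every instance, it satisfies $\rho_i\le x_i$ for all $i$.*

### 3.2 Proof Sketch

As in [1], we show that the system freezes at a time of finite expectation. Consider the agents that have not yet sampled the best arm extensively. This set only shrinks. For it to remain equal to $S$ around phase $j$, its members must contact only one another, and their evidence against the best arm must keep up with their rising thresholds. Together these events cost about $\kappa(S)+x(S)\delta_j$ in log-probability. The inequalities defining $\mathcal X(P,b)$ make this at least the increase $\delta_j$ in log-time. The proof is in Appendix B.

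## 4 The Tagged Algorithm

We next give a variant that is tuned to a nominal network $P$ but remains consistent on all others. Let $D$ be a set of agents that meets $\mathcal N_{c-1}(i)$ for every $i$. Let the *tag* $g_i\in\{0,\dots,c-1\}$ be the number of hops from $i$ to $D$. Run the algorithm of Section 3 with $x_i=\mathbf 1\{i\in D\}$ and two changes.

- Each agent attaches its tag to its recommendation.
- Let $w_j=\lceil\sqrt{a_j}\rceil$. An agent $i\notin D$ is *alarmed* in phase $j$ if it received no tag $g_i-1$ at the ends of phases $j-w_j,\dots,j-1$. An alarmed agent begins the phase by playing untested arms until all arms are tested.

**Theorem 2.** *Let $b>0$. The Tagged algorithm respects the budget and is $c$-stable and consistent on every irreducible matrix. On $P$, it satisfies $\rho_i\le\mathbf 1\{i\in D\}$ for every instance and agent.*

### 4.1 Proof Sketch

An agent that is neither informed nor alarmed has recently heard from an uninformed agent with a smaller tag. Following the tags leads to an uninformed member of $D$. This is unlikely, because members of $D$ explore as much as solitary learners. The proof is in Appendix C.

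## 5 Lower Bounds

The first bound holds even for a policy designed for the true network.

**Theorem 3.** *If a policy is $1$-stable and consistent on $P$, then on every instance its shares satisfy all the inequalities defining $\mathcal X(P,b)$.*

The second applies when the policy must also work on other networks.

**Theorem 4.** *Let $b<\infty$. Suppose that a policy is $c$-stable on $P$ and consistent on every irreducible $N\times N$ gossip matrix. Then on $P$, for every instance and every agent $i$,*

$$\rho\big(\mathcal N_{c-1}(i)\big)\ge1 .$$

Both proofs, in Appendix D, change the rewards and the contacts together. After the messages have settled, we reroute the pulls of a group $S$ to members of $S$ that send the same messages. The group cannot notice this. We then make a suboptimal arm optimal. The agents outside $S$ may discover the change, but their discovery never reaches $S$. Hence only the group's own samples enter the likelihood ratio.

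## 6 Insights

The corollaries are proved in Appendix E.

**1. The Budget Condition $b=\infty$ Is Necessary and Sufficient**

**Corollary 5.** *Consider policies that are sincere and consistent on every irreducible matrix.*

*(i) If $b<\infty$, each such policy has $\rho_i\ge1$ for all $i$, $\mu$ and $P$.*

*(ii) If $b=\infty$, one such policy has $\rho_i=1/N$ for all $i$, $\mu$ and $P$. It does not use agent identities.*

*(iii) If only matrices with zero diagonal are admitted and $0<b<\infty$, the bound in (i) becomes $\rho_i+\rho_m\ge1$ for all $i\ne m$, and $\rho_i=1/2$ for all agents is attainable.*

Part (iii) shows that the obstruction does not depend on agents contacting themselves.

The failure of GosInE itself at $B_t=\lfloor b\ln t\rfloor$ can be seen directly. Suppose that no member of $S$ initially holds the best arm. If the group stays isolated, it never plays that arm. Each member therefore has expected regret at least $\Delta_2Te^{-\kappa(S)(B_T+1)}$, which is polynomial when $b\kappa(S)<1$. Corollary 5 shows that every sincere repair valid on all networks gives up the entire benefit of collaboration.

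**2. Regret/Communication Trade-off**

**Corollary 6.** *Let $P$ be known and $0<b<\infty$. A policy that is sincere and consistent on $P$ can guarantee $\rho\le x$ if and only if $x\in\mathcal X(P,b)$. In particular, the least achievable value of $\max_i\rho_i$ is*

$$\rho^*(P,b)=\max_{S\ne\emptyset}\frac{1-b\kappa(S)}{|S|}.$$

At logarithmic budgets, the network thus affects the leading term of the regret.

Some shares in this region can be zero. Theorem 4 of [1] states a lower bound of $1/N$ for each agent separately, but only its sum over agents is valid. The bound in [2] already shows this, through an agent whose sticky set consists of the best arm alone.

**3. Impact of the Gossip Matrix** – Let $b^*(P)$ be the infimum of the $b>0$ for which $\rho^*(P,b)=1/N$.

**Corollary 7.**

*(i) If $P(i,m)=1/N$ for all $i,m$, then $\rho^*=\max\{1/N,\,1-b\ln N\}$.*

*(ii) For uniform gossip on the ring with $N\ge3$, $\rho^*=\max\{1/N,\,\frac12-b\ln2\}$.*

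*(iii) For uniform gossip on a connected simple $d$-regular graph with $d\ge2$ and edge connectivity $\lambda$,*

$$\frac{1-2/N}{2\ln d}\le b^*\le\frac d\lambda .$$

*If $\lambda<d$, then also $b^*\ge d/(4\lambda\ln2)$.*

Conductance, which controls the additive term in [1], does not determine this threshold. The ring and a bounded-degree expander both have $b^*=\Theta(1)$.

**4. The Value of Longer Messages**

**Corollary 8.** *Let $0<b<\infty$. Consider policies that are $c$-stable and consistent on every irreducible matrix. The infimum of $\rho([N])$ on $P$ lies between the optima of*

$$\min\{x([N]):\ x(\mathcal N_{c-1}(i))\ge1\ \text{for all }i\}$$

*over $x\ge0$ and over $x\in\{0,1\}^N$. On a ring whose size is a multiple of $2c-1$, it equals $N/(2c-1)$.*

For any $P$, these two optima differ by a factor of at most $1+\ln N$, by the set cover bound of Lovász [6].

On the complete graph, one bit attached to each recommendation lowers the optimal total share from $N$ to $1$. On the ring, a speedup of order $N$ requires settled messages of $\log_2N-O(1)$ bits. The model of [1] allows messages of this length, although GosInE sends only an arm-ID.

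## 7 Related Work

The closest papers are [1] and [2], which build on Sankararaman, Ganesh and Shakkottai [7]. We take the model, the message rule and the freezing-time approach from [1]. The optimal total regret was obtained in [2] for polynomially growing phases, with regret divided according to a fixed partition of the arms. Our results go further in three respects: *(i)* the lower bounds depend on the budget and the network, *(ii)* the upper bound holds for every budget with $b>0$, and *(iii)* the two match agent by agent.

Much less communication suffices when agents can reliably notify one another of a change [8, 9]. Silence is informative in those models, so a group cannot be cut off without knowing it. Liu, Chen and Zhang [10] and Karpov and Zhang [11] prove lower bounds for rounds in which all agents communicate. A logarithmic lower bound on the number of shared reward samples appears in [12]. It arises because each sample carries bounded evidence, whereas a recommendation can summarize arbitrarily many samples.

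Two of our ideas have precedents elsewhere. In consensus and distributed inference over random networks, the most likely disconnection governs convergence rates [13], and error exponents combine a component's statistical rate with its isolation rate [14]. The expression $x(S)+b\kappa(S)$ has the same form. Those works analyze fixed averaging rules with exogenous observations, while our bounds cover adaptive sampling and communication. Distance tags, and lower bounds that exploit repeated labels, are standard in silent self-stabilization [15] and proof labeling schemes [16]. Theorems 2 and 4 adapt these ideas to regret.

## 8 Conclusions

For sincere recommendations on an unknown network, collaboration reduces asymptotic regret exactly when $B_T/\ln T\to\infty$. At logarithmic budgets, knowledge of the network or longer messages recover part of the benefit, in amounts given by Corollaries 6 and 8. Our results concern the leading term as $T\to\infty$. The lower bounds do not cover messages that keep changing forever, such as counters.

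## Appendix A. Notation and Proof of Proposition 1

We realize the system on tables of independent random variables, which are also independent of the seed. The $n$th play of arm $k$ by agent $i$ yields $Y_k^{(i)}(n)$, and its $n$th pull contacts $Z_n^{(i)}$. Let $\hat\mu_{k,n}^{(i)}$ be the average of $Y_k^{(i)}(1),\dots,Y_k^{(i)}(n)$. Constants $C$ may change from line to line. They may depend on the instance, network, budget and policy, but not on the time or phase.

*Proof of Proposition 1.* Let $2^r\ge t_1$. If agent $i$ recommends a suboptimal arm in some slot of $[2^r,2^{r+1})$, then $R^{(i)}_{2^{r+1}}\ge\Delta_22^{r\gamma}$. By consistency with exponent $\gamma/2$ and Markov's inequality, this has probability $O(2^{-r\gamma/2})$. The Borel–Cantelli lemma finishes the proof. ∎

## Appendix B. Proof of Theorem 1

### B.1 Properties of the Schedule

The sequence $\delta_j$ is nonincreasing, and $\delta_j\ge1/a_{j-1}$. Hence $a_j^2\ge a_{j-1}^2+2$, so

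$$\sqrt j\le a_j\le a_0+j\delta_1. \tag{1}$$

Moreover,

$$j\le a_j/\delta_j\le\beta(a_{j-1})\ln A_j\le B_{A_j},$$

so the budget is respected. Since $\eta_j\in[0,1)$ and $\eta_j\to0$, we have $f_j^{(i)}=(x_i+o(1))a_j$.

Phase $j$ has length at least $e^{a_{j-1}}/a_{j-1}-1$. This is positive, and it exceeds $2Ks_j$ for large $j$. Steps 1 and 2 play only untested arms, so they occupy at most $Ks_j$ slots of the phase. Therefore

$$\text{for large }j,\text{ each agent uses step 3 in more than half of phase }j. \tag{2}$$

For all large $j$ and all nonempty $S$,

$$(x(S)+\eta_j)\delta_j+\kappa(S)\ge\delta_j. \tag{3}$$

This is trivial if $\kappa(S)=\infty$. If $b<\infty$, then $1/\delta_j=b(1-\eta_j)$, so the left side divided by $\delta_j$ is at least

$$\eta_j+(1-\eta_j)\big(x(S)+b\kappa(S)\big)\ge1.$$

If $b=\infty$, then (3) holds for $S=[N]$ because $x([N])\ge1$. For every other $S$, irreducibility gives $\kappa(S)>0$, while $\delta_j\to0$.

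### B.2 Intermediate Propositions

Let $\bar\mu=(\mu_1+\mu_2)/2$ and $W_i=\sup_{n\ge1}n\,\mathrm{KL}^+(\hat\mu^{(i)}_{1,n},\bar\mu)$.

**Proposition 2.** *For all $f>0$, $\mathbb P(W_i\ge f)\le Ce^{-f}$.*

*Proof.* The function $p\mapsto\mathrm{KL}(p,\mu_1)-\mathrm{KL}(p,\bar\mu)$ is affine and decreasing, so it is at least $\mathrm{KL}(\bar\mu,\mu_1)$ for $p<\bar\mu$. Thus $n\,\mathrm{KL}^+(\hat\mu^{(i)}_{1,n},\bar\mu)\ge f$ implies

$$n\,\mathrm{KL}^+(\hat\mu^{(i)}_{1,n},\mu_1)\ge f+n\,\mathrm{KL}(\bar\mu,\mu_1).$$

By Chernoff's bound, this has probability at most $e^{-f-n\mathrm{KL}(\bar\mu,\mu_1)}$. Sum over $n$. ∎

Fix a large phase $J$, and let $j_0$ be the first index with $a_{j_0}\ge a_J^{2/3}$. Then $a_{j_0}\le a_J^{2/3}+\delta_1$. For large $J$ we have $j_0<J$, and (2) and (3) hold for all $j\ge j_0$. Put $n_0=s_{j_0}\ge a_J^{4/3}$, and define

$$\mathcal G=\{|\hat\mu^{(i)}_{k,n}-\mu_k|<\Delta_2/2\ \text{ for all }i,\ k\text{ and }n\ge n_0\},$$

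$$U_j=\{i:\ T_1^{(i)}(A_j)<n_0\}.$$

The sets $U_j$ decrease with $j$. Hoeffding's inequality gives

$$\mathbb P(\mathcal G^c)\le C\exp(-\Delta_2^2a_J^{4/3}/2). \tag{4}$$

**Proposition 3.** *On $\mathcal G$, the following hold for all $j\ge j_0$.*

*(a) If $i\notin U_{j-1}$, then all step 3 plays of agent $i$ in phase $j$ are of arm 1, and it recommends arm 1 at the end of the phase.*

*(b) If $i$ receives arm 1 at the end of phase $j$, then $i\notin U_{j+1}$.*

*(c) If $i\in U_j$, then $W_i\ge f_j^{(i)}$.*

*Proof.* On $\mathcal G$, every tested suboptimal arm has empirical mean below $\bar\mu$.

(a) The agent has $\hat\mu_1>\bar\mu$ throughout the phase. If $\ell\ne1$, then arm 1 must be untested, and $\mathrm{KL}^+(\hat\mu_1,\hat\mu_\ell)=0$. So step 3 is not reached. The claim about the recommendation follows from (2).

(b) Step 1 raises the count of arm 1 to at least $s_{j+1}\ge n_0$.

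(c) By (2), step 3 is reached in some slot of phase $j$. In that slot arm 1 is untested, so $\ell\ne1$ and $\hat\mu_\ell<\bar\mu$. Since step 2 did not apply,

$$f_j^{(i)}\le n_1\mathrm{KL}^+(\hat\mu_1,\hat\mu_\ell)\le n_1\mathrm{KL}^+(\hat\mu_1,\bar\mu)\le W_i.\qquad∎$$

Call a phase *clean* if all its step 3 plays, and all recommendations made at its end, are arm 1. Let $\tau$ be the supremum of the phases that are not clean, or $0$ if there are none.

**Proposition 4.** $\mathbb E[A_{\tau+1}]<\infty$.

*Proof.* Fix deterministic sets $S_{j_0}\supseteq\dots\supseteq S_J\ne\emptyset$. There are at most $(J+2)^N$ such sequences. For $i\in S_{j_0}$, let $j_i$ be the last index $j\le J$ with $i\in S_j$.

Call $j$ *steady* if $j_0<j<J$ and $S_{j-1}=S_{j+1}$. The sequence decreases strictly at most $N-1$ times. Hence all but at most $2N$ indices in $(j_0,J]$ are steady.

Suppose that $\mathcal G$ holds and $U_j=S_j$ for $j_0\le j\le J$. This has two consequences.

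- By Proposition 3(c), $W_i\ge f^{(i)}_{j_i}$ for all $i\in S_{j_0}$.
- For every steady $j$ and every $i\in S_j$, we have $Z_j^{(i)}\in S_j$. Otherwise $i$ would contact an agent outside $U_{j-1}$, and Proposition 3(a) and (b) would give $i\notin U_{j+1}$.

These conditions concern independent random variables. By Proposition 2, their joint probability is at most

$$C\exp\Big(-\sum_{i\in S_{j_0}}f^{(i)}_{j_i}-\sum_{j\text{ steady}}\kappa(S_j)\Big).$$

Some agent has $j_i=J$, so

$$\sum_{i\in S_{j_0}}f^{(i)}_{j_i}\ge a_J^{3/4}+\sum_{j=j_0+1}^J(x(S_j)+\eta_j)\delta_j .$$

By (3), the joint probability is therefore at most

$$C\exp\Big(-a_J^{3/4}-\sum_{j\text{ steady}}\delta_j\Big)\le C\exp\big(-a_J^{3/4}-a_J+a_{j_0}+2N\delta_1\big).$$

Sum over the sequences, using $J\le a_J^2$ and $a_{j_0}\le a_J^{2/3}+\delta_1$, and add (4). For large $J$ this gives

$$\mathbb P\big(\mathcal G^c\cup\{U_J\ne\emptyset\}\big)\le\exp(-a_J-\sqrt{a_J}). \tag{5}$$

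Outside this event, Proposition 3(a) shows that every phase after $J$ is clean. So (5) also bounds $\mathbb P(\tau>J)$. Since $A_{J+2}\le2e^{a_J+2\delta_1}$ and $a_J\ge\sqrt J$, the series $\sum_JA_{J+2}\mathbb P(\tau>J)$ converges. ∎

### B.3 Completing the Proof

Proposition 4 gives $\tau<\infty$ almost surely, so the policy is sincere.

Fix an agent $i$, an arm $k\ne1$ and $0<\epsilon<\Delta_k/2$. Let $n_\epsilon$ be the largest $n$ at which $\hat\mu^{(i)}_{1,n}$ or $\hat\mu^{(i)}_{k,n}$ differs from its mean by at least $\epsilon$, or $0$ if there is none. Hoeffding's inequality gives $\mathbb E[n_\epsilon]<\infty$.

In a phase $j\ge\tau+2$, we have $O_{j-1}=1$, and arm $k$ is played only in step 2. In such a slot arm 1 is tested and arm $k$ is not. Hence $n_1>n_k$ and $\hat\mu_\ell\ge\hat\mu_1$. It follows that either $n_k\le n_\epsilon$ or

$$n_k\,\mathrm{KL}(\mu_k+\epsilon,\mu_1-\epsilon)<f_j^{(i)}.$$

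If $j(T)$ denotes the phase containing $T$, we obtain

$$T_k^{(i)}(T)\le A_{\tau+1}+n_\epsilon+1+\frac{f^{(i)}_{j(T)}}{\mathrm{KL}(\mu_k+\epsilon,\mu_1-\epsilon)}. \tag{6}$$

For large $T$, $a_{j(T)}\le\ln T+\delta_1$. Take expectations, divide by $\ln T$, and let $T\to\infty$ and then $\epsilon\to0$. Summing over $k$ with weights $\Delta_k$ gives $\rho_i\le x_i$. This holds on every instance, so the policy is also consistent. ∎

## Appendix C. Proof of Theorem 2

First let the true gossip matrix be arbitrary. Alarms play only untested arms, so (2) and Propositions 2 and 3 remain valid. We re-establish (5) without using (3).

Put $J'=J-c(w_J+1)$. Since $J-j_0\ge(a_J-a_{j_0})/\delta_1$, we have $J'>j_0$ for large $J$. Also $a_{J'}=a_J-O(\sqrt{a_J})$.

Work on $\mathcal G$. Suppose that $i\in U_j\setminus D$, where $J'+w_J<j\le J$. Agent $i$ was not alarmed in phase $j$, since an alarm would have raised its count of arm 1 to $s_j\ge n_0$. So at the end of some phase $r\in[j-w_J,j-1]$, it contacted an agent $m$ with $g_m=g_i-1$. By Proposition 3(a) and (b),

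$$m\in U_{r-1}\subseteq U_{j-w_J-1}.$$

If $U_J\ne\emptyset$, at most $c-1$ repetitions of this step produce an agent $m\in D\cap U_{J'}$. Proposition 3(c) then gives

$$W_m\ge a_{J'}-a_0+a_{J'}^{3/4}.$$

Proposition 2, a union bound over $D$, and (4) now yield (5). As before, $\mathbb E[A_{\tau+1}]<\infty$.

The message of agent $i$ therefore settles on $(1,g_i)$, so the policy is $c$-stable. After phase $\tau$, a suboptimal arm is played only while untested. Thus $T_k^{(i)}(T)\le A_{\tau+1}+s_{j(T)}$, and the expected regret is $O(\ln^2T)$. This proves consistency on every matrix.

Now let the true matrix be $P$, and let $p$ be its least positive entry. Each pull of an agent $i\notin D$ returns tag $g_i-1$ with probability at least $p$. By (1), $j>w_j$ for large $j$, and the agent is then alarmed in phase $j$ with probability at most $(1-p)^{w_j}$. Its expected total number of alarm plays is at most

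$$C+\sum_jKs_j(1-p)^{w_j},$$

which is finite by (1). All other plays of arm $k$ are bounded by the right side of (6). Hence $\rho_i\le x_i=\mathbf 1\{i\in D\}$. ∎

## Appendix D. Proofs of Theorems 3 and 4

### D.1 Rerouting a Group

Fix an instance $\mu$ and a sequence of horizons along which $B_T/\ln T\to b$. All limits in this appendix are taken along that sequence. For $\sigma\in\mathcal M^N$, let $G_\sigma$ be the event that every agent $i$ eventually has the constant message $\sigma_i$. Write $\sigma^{-1}(o)=\{m:\sigma_m=o\}$.

**Proposition 5.** *Let the policy be consistent on a gossip matrix $Q$ that is positive wherever $P$ is. Let $S\ne\emptyset$, and suppose that numbers $q_i\in(0,1]$ satisfy*

$$Q\big(i,S\cap\sigma^{-1}(o)\big)\ge q_i\,P\big(i,\sigma^{-1}(o)\big)\qquad\text{for all }i\in S,\ o\in\mathcal M. \tag{7}$$

*Put $\theta=\sum_{i\in S}\ln(1/q_i)$, and interpret $b\theta$ as $0$ when $\theta=0$. Then*

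$$\liminf\frac{\mathbb E_{\mu,P}\big[\mathbf 1_{G_\sigma}\sum_{i\in S}R_T^{(i)}\big]}{L(\mu)\ln T}\ge\mathbb P_{\mu,P}(G_\sigma)\max\{0,1-b\theta\}.$$

*Proof.* We may assume $b\theta<1$. Fix $k\ne1$ and $0<v<(1-b\theta)/\mathrm{KL}(\mu_k,\mu_1)$. Let $V_T=\sum_{i\in S}T_k^{(i)}(T)$. For a fixed $t_0$, let $G$ be the event that $M_t^{(i)}=\sigma_i$ for all $i$ and all $t>t_0$. We show that

$$\mathbb P_{\mu,P}(G,\ V_T\le v\ln T)\to0. \tag{8}$$

The events $G$ increase to $G_\sigma$ as $t_0\to\infty$. So (8) implies

$$\liminf\frac{\mathbb E_{\mu,P}[\mathbf 1_{G_\sigma}V_T]}{\ln T}\ge v\,\mathbb P_{\mu,P}(G_\sigma).$$

Letting $v$ increase to its bound and summing over $k$ with weights $\Delta_k$ then proves the proposition.

**(1) The alternative instance** – Let $\mu'$ agree with $\mu$ except that $\mu'_k\in(\mu_1,1)$. Put $I=\mathrm{KL}(\mu_k,\mu_k')$. Choose $\mu'_k$ close to $\mu_1$ and $\epsilon>0$ small, so that

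$$b\theta+(I+\epsilon)v+2\epsilon<1. \tag{9}$$

**(2) Comparing records** – For $T>t_0$, let the *record* $H$ consist of

- all rewards and contacts of all agents up to slot $t_0$, and
- the rewards and received messages of the agents in $S$ in slots $t_0+1,\dots,T$.

Together with the seed $\xi$, the record determines every action up to $t_0$ and every action of the agents in $S$ up to $T$.

Fix $\xi$ and a value $h$ with $\mathbb P_{\mu,P}(H=h,G\mid\xi)>0$. In $h$, each $i\in S$ has message $\sigma_i$ throughout $(t_0,T]$. Let $p_i$ be its number of pulls up to $t_0$. Let $o_{i,1},\dots,o_{i,m_i}$ be the messages it receives afterwards, where $m_i\le B_T$. Let $F_h$ be the event that the table entries corresponding to the rewards and contacts listed in $h$ have the listed values.

On $G$, a contacted agent $m$ always answers $\sigma_m$ after slot $t_0$. Hence

$$\{H=h\}\cap G\ \subseteq\ F_h\cap\{Z^{(i)}_{p_i+r}\in\sigma^{-1}(o_{i,r})\text{ for all }i\in S,\ r\le m_i\}. \tag{10}$$

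In the other direction,

$$F_h\cap\{Z^{(i)}_{p_i+r}\in S\cap\sigma^{-1}(o_{i,r})\text{ for all }i\in S,\ r\le m_i\}\ \subseteq\ \{H=h\}. \tag{11}$$

To prove (11), use induction on the slot. Up to $t_0$, the whole system follows $h$. Suppose that the agents in $S$ have followed $h$ before slot $t>t_0$. They then play the arms, see the rewards and make the pull decisions prescribed by $h$, and each $m\in S$ chooses message $\sigma_m$. Each of their pulls reaches a member of $S$ holding the prescribed message. So they follow $h$ in slot $t$ too, whatever the other agents do.

Let $\zeta\in(0,1]$ be the minimum of $Q(i,m)/P(i,m)$ over the positive entries of $P$. Define

$$\psi(y)=y\ln\frac{\mu_k}{\mu_k'}+(1-y)\ln\frac{1-\mu_k}{1-\mu_k'},$$

and let $\Lambda$ be the sum of $\psi$ over the rewards of arm $k$ in the record.

The table entries in (10) and (11) are independent. The ratio of their probability in (11) under $(\mu',Q)$ to their probability in (10) under $(\mu,P)$ has three factors. The rewards contribute $e^{-\Lambda}$. The contacts up to $t_0$ contribute at least $\zeta^{Nt_0}$. By (7), the later contacts contribute at least $\prod_{i\in S}q_i^{m_i}\ge e^{-\theta B_T}$. Thus

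$$\mathbb P_{\mu',Q}(H=h\mid\xi)\ge\zeta^{Nt_0}e^{-\theta B_T-\Lambda}\,\mathbb P_{\mu,P}(H=h,G\mid\xi). \tag{12}$$

**(3) Using consistency** – The event

$$E=\{V_T\le v\ln T,\ \ \Lambda\le((I+\epsilon)v+\epsilon)\ln T\}$$

is determined by $(\xi,H)$. Under $\mu'$, it forces each agent in $S$ to have regret at least $(\mu'_k-\mu_1)(T-v\ln T)$. Consistency on $Q$ and Markov's inequality give $\mathbb P_{\mu',Q}(E)=o(T^{\epsilon-1})$. Summing (12) over the records in $E$ and averaging over $\xi$ yields

$$\mathbb P_{\mu,P}(G\cap E)\le T^{\,b\theta+(I+\epsilon)v+2\epsilon-1+o(1)}.$$

This tends to $0$ by (9).

Finally, by the strong law of large numbers,

$$\Gamma=\sum_{i=1}^N\ \sup_{n\ge0}\ \sum_{r=1}^n\big(\psi(Y_k^{(i)}(r))-I-\epsilon\big)$$

is almost surely finite under $\mu$. The record contains at most $V_T+Nt_0$ rewards of arm $k$, and they form initial segments of the agents' tables. Hence $\Lambda\le\Gamma+(I+\epsilon)(V_T+Nt_0)$, and

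$$\mathbb P_{\mu,P}(\{V_T\le v\ln T\}\setminus E)\le\mathbb P_{\mu,P}\big(\Gamma+(I+\epsilon)Nt_0>\epsilon\ln T\big)\to0 .$$

This proves (8). ∎

### D.2 Proof of Theorem 3

Fix $S\ne\emptyset$ with $\kappa(S)<\infty$. If $b=\infty$, take $S=[N]$, for which $\kappa(S)=0$. For every constant vector $\sigma$, condition (7) holds with $Q=P$ and $q_i=P(i,S)$. This gives $\theta=\kappa(S)$.

By $1$-stability, the events $G_\sigma$ with $\sigma$ constant have total probability one. Summing Proposition 5 over these disjoint events gives $\rho(S)\ge1-b\kappa(S)$. ∎

### D.3 Proof of Theorem 4

Fix $i$, a vector $\sigma$ with at most $c$ distinct entries, and $\epsilon\in(0,1)$. Build a set $S$ as follows. Start with $S=\{i\}$. While some $u\in S$ has a hop to an agent $m$ whose label $\sigma_m$ does not occur in $S$, add $m$ to $S$. Each addition introduces a new label, so there are at most $c-1$ additions. Hence $|S|\le c$ and $S\subseteq\mathcal N_{c-1}(i)$.

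When the construction stops, every agent $m$ one hop from $S$ has a representative $\pi(m)\in S$ with the same label. For $u\in S$, define

$$Q(u,\cdot)=\epsilon P(u,\cdot)+(1-\epsilon)\,\mathrm{Law}(\pi(Z)),\qquad Z\sim P(u,\cdot).$$

Keep the other rows of $P$. Since $Q\ge\epsilon P$ entrywise, $Q$ is irreducible, and the policy is consistent on it. Condition (7) holds with $q_u=1-\epsilon$, so $\theta\le c\ln(1/(1-\epsilon))$.

Apply Proposition 5 and let $\epsilon\to0$. Since $b<\infty$,

$$\liminf\frac{\mathbb E_{\mu,P}\big[\mathbf 1_{G_\sigma}\sum_{u\in\mathcal N_{c-1}(i)}R_T^{(u)}\big]}{L(\mu)\ln T}\ge\mathbb P_{\mu,P}(G_\sigma).$$

Sum over the finitely many $\sigma$ with at most $c$ distinct entries. By $c$-stability, the right sides add to one. ∎

## Appendix E. Proofs of the Corollaries

**Corollary 5.** Part (i) is Theorem 4 with $c=1$.

For (ii), use Theorem 1 with $x_i=1/N$. This choice depends on neither $P$ nor $i$. Theorem 3 gives $\rho([N])\ge1$, so every share equals $1/N$.

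For (iii), take $S=\{i,m\}$. Form $Q$ from $P$ by letting $i$ and $m$ contact each other with probability $1-\epsilon$, and follow their original rows otherwise. Then $Q$ is irreducible and has zero diagonal. For constant $\sigma$, condition (7) holds with $q_i=q_m=1-\epsilon$. Proposition 5, with $\epsilon\to0$, gives $\rho_i+\rho_m\ge1$. Conversely, a zero diagonal gives $\kappa(S)=\infty$ for every singleton $S$. So $(1/2,\dots,1/2)\in\mathcal X(P,b)$ for every such $P$, and Theorem 1 applies. ∎

**Corollary 6.** The first claim combines Theorems 1 and 3. The set $\mathcal X(P,b)$ is closed under increasing coordinates, so $\max_ix_i$ is minimized by a constant vector. The least feasible constant is the stated maximum. ∎

**Corollary 7.** (i) If $|S|=s$, then $\kappa(S)=s\ln(N/s)$. The function $1/s-b\ln(N/s)$ is convex in $\ln s$, so its maximum is at $s=1$ or $s=N$.

(ii) A proper subset with finite $\kappa$ is a union of $r\ge1$ maximal arcs, each containing at least two agents. It has $\kappa(S)=2r\ln2$. If any such set has $1-b\kappa(S)>0$, the best one is a pair of neighbors. The full set contributes $1/N$.

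(iii) By Corollary 6,

$$b^*=\max_{\emptyset\ne S\ne[N]}\frac{1-|S|/N}{\kappa(S)}.$$

A pair of neighbors has $\kappa(S)=2\ln d$, which gives the first lower bound. Let $e_u$ be the number of edges from $u\in S$ to the complement of $S$. Then

$$\kappa(S)=-\sum_{u\in S}\ln(1-e_u/d)\ge\frac1d\sum_{u\in S}e_u\ge\frac\lambda d,$$

which gives the upper bound.

If $\lambda<d$, let $S$ be the smaller side of a minimum cut. Then $2\le|S|\le N/2$. Every $u\in S$ has $e_u\le d/2$, since otherwise removing $u$ from $S$ would give a smaller cut. On $[0,1/2]$ we have $-\ln(1-y)\le2y\ln2$. Hence $\kappa(S)\le2\lambda\ln2/d$, and $b^*\ge d/(4\lambda\ln2)$. ∎

**Corollary 8.** By Theorem 4, the shares satisfy the constraints of the fractional program. By Theorem 2, each feasible $0$–$1$ vector bounds the shares of some admissible policy. If $2c-1$ divides $N$, the ring splits into $N/(2c-1)$ disjoint neighborhoods of radius $c-1$. Each needs weight at least one, and their centers form a feasible $0$–$1$ solution. Both optima therefore equal $N/(2c-1)$. ∎
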